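# The Price of Pairwise Discriminators for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

PairGAN (Tong, Garipov and Jaakkola, 2020) trains a discriminator to decide whether two samples come from the same distribution. Its aligned generator is stationary for every discriminator, and the generator converges linearly against a fixed sufficient discriminator. We determine what remains of this guarantee when the discriminator is trained too. For smooth generators and discriminators that are bilinear in fixed features, the smallest error attainable after $T$ steps with $N$ pairs per step is

$$\Theta\big(T^{-1/2}+(NT)^{-1/4}\big).$$

The lower bound holds for every learning-rate schedule with a bounded, monotone ratio between the players, even though the generator receives exact gradients. A standard GAN with the same features is faster. With small constant learning rates and finite batches, the alignment is repelling, and training converges to it with probability zero. An explicit coefficient identifies which generator losses have this instability. We also prove a barrier for arbitrary architectures and optimizers that treat the two pair labels symmetrically.

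## 1. Introduction

In a standard GAN, an imperfect discriminator can move a generator that already matches the data. Tong, Garipov and Jaakkola (2020), henceforth TGJ, remove this effect by making the generator loss a quadratic form in the difference of the two distributions. A classifier of pairs supplies the form. They call the classifier *sufficient* if the form is positive on the directions available to the generator, and they prove local linear convergence when a sufficient classifier is held fixed.

In PairGAN itself, the classifier keeps learning. As the generator approaches the data, the labels "same" and "different" become independent of the pair. The best classifier then approaches the constant $1/2$, which is not sufficient.

A toy example shows the consequence. Let the data be uniform on $\{-1,1\}$, let the generator have mean $\theta$, and take $D(x,y)=\sigma(\psi xy)$, where $\sigma$ is the sigmoid. The PairGAN gradient flow is

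$$\dot\theta=-\psi\theta,\qquad \dot\psi=\tfrac18\theta^2-\tfrac12\tanh(\psi/2).$$

Any frozen $\psi>0$ gives exponential convergence. A trained $\psi$ relaxes towards $\theta^2/2$, which suggests $\dot\theta\approx-\theta^3/2$ and an error of order $t^{-1/2}$. A restoring force this weak must also compete with second-order effects of the discriminator's sampling noise. We show that for TGJ's loss those effects push the generator outwards.

The table compares local errors after $T$ steps. The generator uses exact gradients in every row.

| Discriminator | Exact discriminator gradients | Fixed batch size |
|---|---|---|
| Pairwise, frozen and sufficient (TGJ) | $e^{-cT}$ | not applicable |
| Unary, trained (known) | $e^{-cT}$ | $O(T^{-1/2})$ |
| Pairwise, trained (this paper) | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/4})$ |

Our contributions are as follows.

1. In Section 4, we compute the effective drift of the generator under joint training.
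2. In Sections 5.1 and 5.2, we prove matching lower and upper bounds on the last iterate, uniformly in the batch size. We also prove almost sure non-convergence for constant learning rates.
3. In Sections 5.3 and 5.4, we verify the hypotheses for bilinear discriminators and show that reversing the sign of the noise coefficient restores linear convergence.
4. In Section 6, we prove a lower bound for all label-symmetric learning rules.
5. In Section 7, we compute the exact stability threshold in an example.

Proofs are collected in the appendices.

## 2. Related work

The closest result is Proposition 5.2 of TGJ, the linear rate against a fixed discriminator. We know of no earlier rate for joint training in their non-zero-sum game, the formulation on which their experiments are based. TGJ also observe that sufficiency relaxes the positive definiteness imposed in MMD-GAN (Li et al., 2017). Our results quantify a cost of that relaxation.

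Nagarajan and Kolter (2017) prove local exponential stability for regular unary GANs, and Liang and Stokes (2019) give discrete-time rates. Mescheder et al. (2018) exhibit non-convergence for singular distributions. The failure studied here occurs for regular models, where unary GANs are stable.

Chavdarova et al. (2019) construct a game in which sampling noise makes extragradient diverge. Chemnitz and Engel (2024) show that the sign of a Lyapunov exponent determines which interpolating minima SGD can reach. Han et al. (2024) and Sarkar and Aggarwal (2026) construct slow instances of two-timescale iterations. Our lower bound concerns one specific algorithm and holds on every instance in a natural class.

The exponent $1/4$ is familiar from singular mixture models (Chen, 1995; Dwivedi et al., 2020). Here the statistical model can be regular, and the pair labels create the degeneracy.

Several of our tools are classical. We use the decomposition into log-radius and direction (Khasminskii, 1967), perturbed Lyapunov functions (Blankenship and Papanicolaou, 1978), negative moments near an invariant set (Baxendale and Stroock, 1988), and change of measure (Tsybakov, 2009). Growth caused by noncommuting random matrices goes back to Furstenberg (1963).

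## 3. Background

**Generator.** Let $q_\theta$, $\theta\in\mathbb R^n$, be probability densities, with target $p=q_0$. We assume that $\theta\mapsto q_\theta$ is $C^2$ as a map into $L^1$ and has bounded first derivative. Softmax models and Gaussian location families are examples. Write

$$\delta_\theta=q_\theta-p,\qquad \dot q_v=\sum_i v_i\,\partial_iq_\theta\big|_{\theta=0}.$$

**Discriminator.** Let $D_\psi=\sigma(h_\psi)$, where $h_\psi(x,y)=\langle\psi,\Phi(x,y)\rangle$ for a bounded symmetric feature map $\Phi$ into $\mathbb R^m$. We assume

$$F=\tfrac14\,\mathbb E_{p\otimes p}[\Phi\Phi^\top]\succ0 .$$

The parameter $\psi$ lies in the ball $|\psi|\le R$, for an arbitrary fixed $R>0$.

**Losses.** For an activation $g$, put $\gamma=g\circ\sigma$. The generator loss is

$$L(\theta,\psi)=\iint\gamma(h_\psi(x,y))\,\delta_\theta(x)\,\delta_\theta(y).$$

We assume $\gamma\in C^3$ and $\gamma_1:=\gamma'(0)>0$, and we write $\gamma_2=\gamma''(0)$. TGJ's main choice $g=\log$ has $\gamma_1=1/2$ and $\gamma_2=-1/4$.

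A discriminator step draws a fresh batch of independent points $x_i$. A fair sign $s_i$ decides whether $x_i$ is real ($s_i=1$) or generated ($s_i=-1$). For a fixed set $E$ of $N$ unordered pairs of distinct indices, the logistic loss with labels $s_is_j$ has gradient

$$\widehat G=\frac1N\sum_{\{i,j\}\in E}\frac{\tanh\big(h_\psi(x_i,x_j)/2\big)-s_is_j}{2}\,\Phi(x_i,x_j).\tag{1}$$

This is an unbiased gradient for one quarter of TGJ's discriminator loss. The pairs may overlap, so $E$ can contain all pairs in the batch. We write $N=\infty$ when the exact gradient is used.

**Training.** With $\operatorname{proj}$ the projection onto the ball, the updates are

$$\theta_{t+1}=\theta_t-\alpha_t\nabla_\theta L(\theta_t,\psi_t),\qquad \psi_{t+1}=\operatorname{proj}(\psi_t-\beta_t\widehat G_t).\tag{2}$$

The batch may use either $q_{\theta_t}$ or $q_{\theta_{t+1}}$, so both simultaneous and alternating training are covered. The generator's gradient is exact, as TGJ's preservation property requires. In particular, $\theta=0$ is absorbing.

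**Definition 3.1.** A deterministic schedule of positive learning rates is *$(K,\bar\beta)$-admissible* if $\beta_t\le\bar\beta$ and the ratios $\kappa_t=\alpha_t/\beta_t$ satisfy

$$\kappa_t\le K,\qquad \sum_t|\kappa_{t+1}-\kappa_t|\le K.$$

Every monotone ratio bounded by $K$ qualifies. Some restriction is necessary, since $\beta_t=0$ freezes the discriminator. We put $\nu_t=\beta_t/N$.

Unless stated otherwise, constants depend only on $(q,\Phi,\gamma,R)$, on $K$, and on the number $\lambda$ below. They never depend on $N$, $E$, $T$, the schedule or the initialization.

## 4. What does a trained discriminator do near the alignment?

Define symmetric $n\times n$ matrices $H_\psi$ and vectors $b(v)\in\mathbb R^m$ by

$$v^\top H_\psi v=\langle b(v),\psi\rangle=2\iint h_\psi\;\dot q_v\otimes\dot q_v.$$

For a unit vector $v$, let $P_v=I-vv^\top$. With $(e_j)$ any orthonormal basis of $\mathbb R^m$, put

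$$Q(v)=\frac{\gamma_1}{16}\langle b(v),F^{-1}b(v)\rangle,\qquad V(v)=\sum_j\big|P_vH_{F^{-1/2}e_j}v\big|^2,\qquad J(v)=\iint|\Phi|^2\,\dot q_v\otimes\dot q_v .$$

**Definition 4.1.** The *noise coefficient* is

$$\Lambda(v,\kappa)=\kappa\gamma_1^2\,V(v)-\tfrac12\gamma_2\,J(v).$$

Write $v=\theta/|\theta|$ and $r=\min(|\theta|,1)$. Informally, one step changes $\log|\theta|$ on average by

$$\alpha\big(\nu\Lambda-Qr^2\big).$$

The term $Qr^2$ is the signal learned from the labels. The term $V$ arises because fluctuating Hessians rotate the error towards the directions that they expand. The term $J$ arises from passing a noisy logit through a curved activation.

The next proposition makes this precise by adding a bounded correction to $\log|\theta|$.

**Proposition 4.2.** There is a constant $C_0$ such that, for every $\rho>0$, there are $C_\rho,\bar\beta>0$ and functions $W^\pm(\theta,\psi,\kappa)$ with the following properties. Take one step of (2) from $\theta\ne0$, with $\beta\le\bar\beta$ and $\kappa=\alpha/\beta\le K$. The new $\theta$ is nonzero. If $\Delta$ denotes the change over this step with $\kappa$ held fixed, then:

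1. $|W^\pm-\log|\theta||\le C_\rho$, and $W^\pm$ is $C_\rho$-Lipschitz in $\kappa$.
2. $|\Delta W^\pm|\le C_\rho\alpha$ and $\mathbb E(\Delta W^\pm)^2\le C_\rho\alpha(\nu+\beta r^2+\beta|\psi|^2)$.
3. The drift satisfies
$$\pm\Big(\mathbb E\Delta W^\pm-\alpha(\nu\Lambda-Qr^2)\Big)\le\alpha\Big[C_0\rho\nu+\Big(\frac{C_0}\rho+C_\rho(r+\sqrt\beta)\Big)r^2-\rho|\psi|^2\Big].$$

The proposition holds at every state. It does not assume that the discriminator is near its optimum.

## 5. Convergence rates of PairGAN

Throughout this section,

$$\varepsilon_{N,T}=\max\{T^{-1/2},(NT)^{-1/4}\}.$$

### 5.1 A lower bound for every schedule

**Theorem 5.1.** Fix $K,\lambda>0$. There are $\bar\beta,a,c,C>0$ with the following property. Consider a $(K,\bar\beta)$-admissible schedule. If $N<\infty$, assume that $\Lambda(v,\kappa_t)\ge\lambda$ for all $v$ and $t$. Then for all $\theta_0\neq0$, $\psi_0$, $T\ge1$ and $x>0$,

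$$\Pr\Big(|\theta_T|\le x\min\{|\theta_0|,\varepsilon_{N,T}\}\Big)\le Cx^a.\tag{3}$$

If $N<\infty$ and the learning rates are constant, then also

$$\Pr\Big(|\theta_T|\le x\min\big\{|\theta_0|e^{c\alpha\beta T/N},\sqrt{\beta/N}\big\}\Big)\le Cx^a,\tag{4}$$

and consequently $\Pr(\theta_t\to0)=0$.

With exact gradients no sign condition is needed, so linear convergence fails for every activation and feature map allowed in Section 3. Starting from a sufficient discriminator does not help.

With samples, (4) says that an arbitrarily small error grows exponentially until it has order at least $\sqrt{\beta/N}$. The alignment is preserved if it holds exactly, but it repels nearby generators.

### 5.2 The lower bound is attained

**Theorem 5.2.** Suppose that $Q(v)>0$ for every unit vector $v$. For every sufficiently small $\bar\beta$ there is a constant $C$, depending also on $\bar\beta$, with the following property. Run $T$ steps with

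$$\alpha_t=\beta_t=\min\{\bar\beta,\sqrt{N/T}\}.$$

Then for all $\theta_0\ne0$, $\psi_0$ and $x>0$,

$$\Pr\Big(|\theta_T|\ge x\min\{|\theta_0|,\varepsilon_{N,T}\}\Big)\le C|\theta_0|^2+Cx^{-2}.$$

The initial discriminator need not be sufficient. When both theorems apply, reaching a small error $\varepsilon$ from a fixed nearby point with constant probability takes

$$\Theta\big(\varepsilon^{-2}+N^{-1}\varepsilon^{-4}\big)$$

steps under the best admissible schedule.

### 5.3 Bilinear discriminators

Let $\phi$ be a bounded feature map into $\mathbb R^d$. Assume that its coordinates are linearly independent in $L^2(p)$ and that their span contains the constant function. Consider

$$h_\Psi(x,y)=\phi(x)^\top\Psi\phi(y),$$

where $\Psi$ is symmetric and carries the Frobenius norm. On a finite space, one-hot features give every symmetric logit. Let $\Gamma$ be the Jacobian of $\theta\mapsto\mathbb E_{q_\theta}\phi$ at $0$.

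**Proposition 5.3.** If $\Gamma$ is injective, then this class contains sufficient discriminators, and $Q$ and $J$ are strictly positive on the unit sphere. If also $n\ge2$, then $V$ is strictly positive.

For $g=\log$, we have $\Lambda=\kappa V/4+J/8\ge\min_vJ(v)/8>0$. Hence **Theorems 5.1 and 5.2 apply to TGJ's loss for every generator whose local directions are detected by the features, at every ratio of learning rates.**

For comparison, consider the unary GAN with logit $\langle\psi,\phi(x)\rangle$. After rescaling, its Jacobian at equilibrium is

$$\begin{pmatrix}0&c\,\Gamma^\top\\-c\,\Gamma&-\frac14\mathbb E_p\phi\phi^\top\end{pmatrix},\qquad c>0.$$

When $\Gamma$ is injective, all its eigenvalues have negative real part (Nagarajan and Kolter, 2017). Near equilibrium, a suitable quadratic norm of $z=(\theta,\psi)$ therefore satisfies

$$\mathbb E\big[\|z_{t+1}\|^2\mid z_t\big]\le(1-c'\beta_t)\|z_t\|^2+C\beta_t^2,$$

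and the last term is absent for exact gradients. This standard recursion gives the unary rates in the table.

### 5.4 The sign of the noise coefficient

The sign condition in Theorem 5.1 cannot be dropped.

**Theorem 5.4.** Fix $K,\lambda>0$. There are $\bar\beta,a,c,C>0$ with the following property. Suppose that $N<\infty$, that the learning rates are constant and $(K,\bar\beta)$-admissible, and that $\Lambda(v,\alpha/\beta)\le-\lambda$ for all $v$. Then

$$\Pr\Big(|\theta_t|\le\sqrt{\beta/N}\,e^{-c\alpha\beta t/N}\ \text{ for all }t\Big)\ge1-C\Big(\frac{|\theta_0|}{\sqrt{\beta/N}}\Big)^a.$$

For example, $g(t)=-\log(1-t)$ gives $\Lambda=\kappa V/4-J/8$. In the setting of Proposition 5.3, this is negative for small $\kappa$. The resulting linear convergence is caused by sampling noise: by Theorem 5.1, it disappears when the gradients are exact.

## 6. Aligning distributions with arbitrary learning rules

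Could another architecture or optimizer avoid the slowdown? We study this question in TGJ's non-parametric setting, on a finite space $\mathcal X$.

Two distributions follow the gradient flow of $\langle p_1-p_2,A_t(p_1-p_2)\rangle$ between discriminator updates. Let $\mu$ be a positive probability vector. There are two games.

- In the *one-sided* game, $p_1=\mu$ is fixed and $p_2=\mu+\delta_t$.
- In the *two-sided* game, both distributions move, as in Section 6 of TGJ. Their gradients are opposite, so their midpoint $\mu$ is conserved. We write $p_{1,2}=\mu\pm\delta_t$.

Let $\Pi$ be the orthogonal projection onto vectors with sum zero. After absorbing constants and the duration of the flow into $A_t$, both games take the form

$$\delta_{t+1}=\exp(-\Pi A_t\Pi)\,\delta_t.\tag{5}$$

A run that leaves the simplex counts as a failure.

Round $t$ provides $N$ independent labelled pairs $(x,y,ss')$, drawn as in Section 3 from the current $p_1,p_2$. A *learning rule* is any measurable choice of a symmetric matrix $A_t$ as a function of a random seed and the labelled pairs from rounds $0,\dots,t$.

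**Definition 6.1.** A rule is *label-symmetric* if there is a measure-preserving transformation of the seed which, combined with flipping all labels, negates every $A_t$.

Consider any network with a linear last layer whose initialization is symmetric about zero and independent of the other layers. Train it on the logistic loss by SGD, momentum or Adam, and let $A_t$ be a multiple of its logit. This rule is label-symmetric, because negating the labels and the last layer leaves the loss unchanged. The sampled additive update of TGJ's zero-sum variant, started at $A=0$, is also label-symmetric.

**Theorem 6.2.** Let $\chi_t^2=\sum_x\delta_t(x)^2/\mu(x)$. Put $k=2$ in the one-sided game and $k=4$ in the two-sided game. For every label-symmetric rule and all $\delta_0$, $T$ and $s>0$,

$$\Pr\Big(\text{no failure},\ \ |\delta_T|<|\delta_0|,\ \ \sum_{t<T}\chi_t^k\le s\Big)\le\frac12+\sqrt{\frac{Ns}{2}}.$$

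Suppose that a rule in the two-sided game, with probability at least $3/4$, makes any progress by time $T$ while keeping $\chi_t\le\varepsilon$. The theorem forces

$$NT\ge\frac1{8\varepsilon^4}.$$

More generally, let $\omega_t\ge0$ satisfy $\sum_t\omega_t^k<\infty$. No guarantee of the form "$|\delta_t|\le\omega_t|\delta_0|$ for all $t$" can hold with probability $3/4$ for all small $\delta_0$. To see this, choose $T$ with $\omega_T<1$ and let $\delta_0\to0$.

This excludes a local linear convergence guarantee in both games. In contrast, the fixed positive definite kernel $A_t=I$, which is not label-symmetric, converges linearly.

## 7. An example with an exact threshold

Let $\mathcal X=\{-1,1\}^n$, and let $q_\theta$ have independent coordinates with means $\tanh\theta_i$. Take the bilinear discriminator with $\phi(x)=(1,x)$. Appendix D shows that

$$\Lambda=8\gamma_1^2(n-1)\frac\alpha\beta-\frac{\gamma_2}{2}.$$

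For $n\ge2$, a finite batch, a fixed ratio $\alpha/\beta$ and sufficiently small constant learning rates, Theorems 5.1 and 5.4 give the following.

| Activation $g(t)$ | $\Lambda$ | Alignment |
|---|---|---|
| $\log t$ | $2(n-1)\alpha/\beta+1/8$ | repelling |
| $\log\frac t{1-t}$ | $8(n-1)\alpha/\beta$ | repelling |
| $-\log(1-t)$ | $2(n-1)\alpha/\beta-1/8$ | attracting if $\alpha/\beta<\frac1{16(n-1)}$; repelling if $\alpha/\beta>\frac1{16(n-1)}$ |

With equal learning rates, every fixed activation makes the alignment repelling once $n>1+\gamma_2/(16\gamma_1^2)$. The term responsible vanishes when $n=1$, so one-parameter examples cannot reveal it.

## 8. Conclusion and future work

The linear rate against a fixed sufficient discriminator does not extend to joint PairGAN training. Pair labels carry a signal that is quadratic in the misalignment, and an accurate classifier passes this weak signal to the generator. For TGJ's loss with bilinear discriminators, the optimal error is of order $T^{-1/2}+(NT)^{-1/4}$, and small constant learning rates make the alignment unstable under sampling.

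Our sharp rates concern generators that are smooth in total variation and logits that are linear in their parameters. They do not cover singular generators, sampled generator gradients, or the deep models in TGJ's experiments. Theorem 6.2 allows deep discriminators, but it assumes label symmetry and the flow (5). Extending the sharp rates to these settings remains open, as does the case where $\Lambda$ changes sign on the sphere.

## A. Proof of Proposition 4.2

Primes denote values after one step, and expectations are conditional on the current state. The new generator parameter $\theta'$ is deterministic given that state. We take $\bar\beta\le1$ and decrease it when needed. Define

$$\eta_0=r|\psi|+r^3+\sqrt\beta\,(\nu+r^2+|\psi|^2),\qquad\eta=\eta_0+|\psi|^3.$$

Since $\nu\le\beta$ and $\alpha\le K\beta$, we have $\nu(r+|\psi|)\le\eta_0$ and $\alpha(r^2+|\psi|^2)\le K\eta_0$. We also use $r\le1$ and $|\psi|\le R$ throughout.

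**The generator step.** The assumptions on $q$ give, in $L^1$ and for all $\theta$,

$$\delta_\theta=O(r),\qquad\delta_\theta=|\theta|\dot q_v+O(r|\theta|),\qquad\partial_iq_\theta-\partial_iq_0=O(r).$$

Since $\int\delta_\theta=0$, we may subtract $\gamma(0)$ from $\gamma$ in $L$. Taylor expansion gives $\nabla_\theta L=|\theta|u$, where

$$u=\gamma_1H_\psi v+\gamma_2\iint h_\psi^2\;\nabla q_0\otimes\dot q_v+O(|\psi|^3+r|\psi|).$$

In particular $|u|\le C|\psi|$. For small $\bar\beta$ we have $\alpha|u|\le1/2$, so $\theta'=|\theta|(v-\alpha u)\ne0$. Expanding the norm and the direction of $\theta'$ gives

$$\Delta\log|\theta|=-\alpha\Big[\gamma_1\langle b(v),\psi\rangle+\gamma_2\iint h_\psi^2\,\dot q_v\otimes\dot q_v+O(\eta)\Big],\tag{6}$$

$$v'-v=-\alpha\gamma_1P_vH_\psi v+O\big(\alpha|\psi|(|\psi|+r)\big)=O(\alpha|\psi|).\tag{7}$$

**The discriminator step.** Let $p+\delta$ be the generator density used for the batch, and let $\mu=p+\delta/2$. Since $|\theta'-\theta|\le C\alpha r|\psi|$, either update order gives

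$$\delta=r\dot q_v+O(r^2+r|\psi|)\quad\text{in }L^1.$$

For $|\theta|\ge1$ this holds simply because all terms are bounded. From (1),

$$\mathbb E\widehat G=\tfrac12\mathbb E_{\mu\otimes\mu}\big[\Phi\tanh(h_\psi/2)\big]-\tfrac18\iint\Phi\;\delta\otimes\delta.$$

It follows that

$$\mathbb E\widehat G=F\psi-\tfrac1{16}r^2b(v)+O(|\psi|^3+r|\psi|+r^3).\tag{8}$$

Moreover, $\mu\ge p/2$, and $h\tanh(h/2)\ge ch^2$ on the bounded range of the logits. Hence

$$\langle\psi,\mathbb E\widehat G\rangle\ge c|\psi|^2-Cr^2|\psi|.\tag{9}$$

Each summand in (1) has second-moment matrix $F+O(r+|\psi|)$. Conditional on one endpoint $(x_i,s_i)$, its mean is

$$\frac{s_i}4\int\Phi(x_i,y)\delta(y)+O(|\psi|)=O(r+|\psi|).$$

Two distinct summands are either independent or conditionally independent given their common endpoint. Their cross moment is therefore $O(r^2+|\psi|^2)$. Summing gives

$$\beta\,\mathbb E[\widehat G\widehat G^\top]=\nu F+O\big(\nu(r+|\psi|)+\beta r^2+\beta|\psi|^2\big).\tag{10}$$

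By (8), this also holds for $N=\infty$. The error in (10) is $O(\eta_0)$, and taking the trace gives

$$\beta\,\mathbb E|\widehat G|^2\le C(\nu+\beta r^2+\beta|\psi|^2).\tag{11}$$

Write $\psi'=\psi-\beta U$. Projection is nonexpansive, so $|U|\le|\widehat G|\le C$. For small $\bar\beta$, we have $U=\widehat G$ whenever $|\psi|\le R/2$. If $|\psi|>R/2$, the error terms $|\psi|^3$ in (8) and $\beta|\psi|^2$ in (10) absorb the effect of the projection. Thus (8) and (10) also hold with $U$ in place of $\widehat G$.

**Removing the term linear in $\psi$.** Let $\ell(v,\psi)=\langle F^{-1}b(v),\psi\rangle=v^\top H_{F^{-1}\psi}v$. Then

$$\Delta\ell=-\beta\langle F^{-1}b(v'),U\rangle+\big(\ell(v',\psi)-\ell(v,\psi)\big).$$

Replacing $v'$ by $v$ in the expectation of the first term costs $O(\beta\alpha|\psi|(|\psi|+r))=O(\beta\eta)$. By (8), that expectation is

$$-\beta\Big[\langle b(v),\psi\rangle-\frac{Q(v)}{\gamma_1}r^2+O(\eta)\Big].$$

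By (7), the second term equals

$$-2\alpha\gamma_1\,v^\top H_{F^{-1}\psi}P_vH_\psi v+O(\alpha\eta).$$

Combining these with (6) and using $\kappa\beta=\alpha$, we obtain

$$\mathbb E\Delta\big(\log|\theta|-\kappa\gamma_1\ell\big)=\alpha\big[-Qr^2+\psi^\top M\psi+O(\eta)\big].\tag{12}$$

Here $M=M(v,\kappa)$ is the symmetric matrix defined by

$$\psi^\top M\psi=2\kappa\gamma_1^2\,v^\top H_{F^{-1}\psi}P_vH_\psi v-\gamma_2\iint h_\psi^2\,\dot q_v\otimes\dot q_v.$$

Summing over an orthonormal eigenbasis of $F$ shows that $\operatorname{tr}M=2\kappa\gamma_1^2V-\gamma_2J=2\Lambda$.

**Averaging the quadratic term.** Let $Y(v,\kappa)$ be the symmetric solution of $FY+YF=M$. It is bounded and Lipschitz in $(v,\kappa)$, and $\operatorname{tr}(YF)=\Lambda$. With $Y'=Y(v',\kappa)=Y+O(\alpha|\psi|)$,

$$\Delta(\psi^\top Y\psi)=-2\beta\,\psi^\top Y'U+\beta^2\,U^\top Y'U+\psi^\top(Y'-Y)\psi.$$

By (8), the first term has mean $\beta[-\psi^\top M\psi+O(\eta)]$. By (10), the second has mean $\beta[\nu\Lambda+O(\eta)]$. The third is $O(\alpha|\psi|^3)=O(\beta\eta)$. Adding $\kappa$ times these terms to (12), we see that

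$$W_0=\log|\theta|-\kappa\gamma_1\ell+\kappa\,\psi^\top Y\psi$$

satisfies

$$\mathbb E\Delta W_0=\alpha\big[\nu\Lambda-Qr^2+O(\eta)\big].\tag{13}$$

**Absorbing the remainder.** Projection does not increase $|\psi|$. By (9), (11) and Young's inequality, for small $\bar\beta$,

$$\kappa\,\mathbb E\Delta|\psi|^2\le\alpha\big[-c|\psi|^2+C(\nu+r^4+\beta r^2)\big].\tag{14}$$

The Hessian of $|\psi|^3$ has norm at most $6|\psi|$, so

$$\Delta|\psi|^3\le-3\beta|\psi|\langle\psi,\widehat G\rangle+3(|\psi|+C\beta)\beta^2|\widehat G|^2.$$

Using (9) and (11) again gives

$$\kappa\,\mathbb E\Delta|\psi|^3\le\alpha\big[-c|\psi|^3+C\eta_0\big].\tag{15}$$

Now define

$$W^\pm=W_0\pm\kappa\big(C_3|\psi|^3+C_2\rho|\psi|^2\big).$$

Choose $C_3$ so that (15) cancels the $|\psi|^3$ error in (13). The remaining error is at most $C_4\alpha\eta_0$. If $\bar\beta\le\rho^2$, then

$$\eta_0\le2\rho|\psi|^2+\rho\nu+\big(\rho^{-1}+r+\sqrt\beta\big)r^2.$$

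Take $C_2=(2C_4+1)/c$, with $c$ from (14). This proves property 3. The constant $C_0$ is independent of $\rho$ because $C_2$, $C_3$ and $C_4$ are.

Property 1 follows from the definition of $W^\pm$. For property 2, note that $W^\pm-\log|\theta|$ is $\kappa$ times a Lipschitz function of $(v,\psi)$. Hence $|\Delta W^\pm|\le C_\rho\alpha(|\psi|+|\widehat G|)$. Squaring and using (11) and $\alpha\le K\beta$ completes the proof. ∎

## B. Proof of Theorem 5.1

Apply Proposition 4.2 with $\rho=\lambda/(2C_0)$, and put $w=-2W^-$. Then $e^w$ is within constant factors of $|\theta|^{-2}$. We have $\nu\Lambda\ge\lambda\nu$, including when $N=\infty$, where $\nu=0$. Therefore, for small $\bar\beta$,

$$\mathbb E\Delta w\le\alpha\big[-\lambda\nu+Cr^2-2\rho|\psi|^2\big],\qquad\mathbb E(\Delta w)^2\le C\alpha(\nu+r^2+\beta|\psi|^2),\qquad|\Delta w|\le1.$$

**A regularized negative moment.** For $y>0$ and $a\in(0,1]$, let

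$$f(w)=(1+e^w/y)^a,\qquad\pi=\frac{e^w}{y+e^w}.$$

Then $f'=a\pi f$ and $0\le f''\le(a+1-\pi)f'$. Each of $f$, $\pi$ and $1-\pi$ changes by a factor of at most $e$ on an interval of length one. Taylor's theorem gives

$$\mathbb E\Delta f\le a\pi f\,\alpha\Big[-\lambda\nu+Cr^2-2\rho|\psi|^2+C_1(a+1-\pi)(\nu+r^2+\beta|\psi|^2)\Big],$$

where $C_1$ is independent of $a$ and $y$. Choose $a=\min\{1,\lambda/(2C_1)\}$ and $\bar\beta\le\rho/C_1$. The bracket is then at most

$$-\lambda\nu/2+C_1(1-\pi)\nu+Cr^2.$$

Since $f=(1-\pi)^{-a}$, we have $(1-\pi)f\le1$. This implies both $\pi f\ge f-1$ and $\pi fr^2\le e^wr^2/y\le C/y$. With $c=a\lambda/2$, we conclude that

$$\mathbb E\Delta f\le-c\alpha\nu f+C\alpha\nu+C\alpha/y.$$

**Iteration.** Let $f_t$ be the unconditional expectation of $f(w(\theta_t,\psi_t,\kappa_t))$. Changing $\kappa_t$ to $\kappa_{t+1}$ multiplies $f$ by at most $e^{C|\kappa_{t+1}-\kappa_t|}$. Hence

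$$f_{t+1}\le e^{C|\kappa_{t+1}-\kappa_t|}\big[(1-c\alpha_t\nu_t)f_t+C\alpha_t\nu_t+C\alpha_t/y\big].$$

The exponential factors have product at most $e^{CK}$. Take $\bar\beta$ small enough that $c\alpha_t\nu_t\le1$, and put

$$S_s=\sum_{t=s}^{T-1}\alpha_t\nu_t,\qquad p_s=\prod_{t=s}^{T-1}(1-c\alpha_t\nu_t)\le e^{-cS_s}.$$

Unrolling the recursion gives

$$f_T\le C\Big[p_0f_0+\sum_{s<T}\alpha_s\nu_sp_{s+1}+\frac1y\sum_{s<T}\alpha_sp_{s+1}\Big].$$

The middle sum telescopes to at most $1/c$. Also,

$$p_0f_0\le1+C\big(p_0|\theta_0|^{-2}/y\big)^a,\qquad p_{s+1}\le Ce^{-cS_s}.$$

Now choose

$$y=Z_T:=e^{-cS_0}|\theta_0|^{-2}+\sum_{s<T}\alpha_se^{-cS_s}.$$

Then $f_T\le C$, so $\mathbb E(|\theta_T|^2Z_T)^{-a}\le C$. Markov's inequality yields

$$\Pr\big(|\theta_T|\le xZ_T^{-1/2}\big)\le Cx^{2a}.\tag{16}$$

**Eliminating the schedule.** The sum in $Z_T$ is at most $KT$. If $N<\infty$, then $\alpha_s^2\le KN\alpha_s\nu_s=KN(S_s-S_{s+1})$. By Cauchy–Schwarz,

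$$\Big(\sum_{s<T}\alpha_se^{-cS_s}\Big)^2\le KNT\sum_{s<T}(S_s-S_{s+1})e^{-2cS_s}\le KNT\int_0^\infty e^{-2cz}\,dz=\frac{KNT}{2c}.$$

Thus $Z_T\le|\theta_0|^{-2}+C\varepsilon_{N,T}^{-2}$. After renaming constants, (16) gives (3).

For constant learning rates, summing a geometric series gives

$$Z_T\le e^{-c\alpha\nu T}|\theta_0|^{-2}+\frac1{c\nu},$$

which proves (4). Finally, Fatou's lemma and (4) give, for every $x>0$,

$$\Pr(\theta_t\to0)\le\liminf_{T\to\infty}\Pr\big(|\theta_T|\le x\sqrt\nu\big)\le Cx^a.$$

Letting $x\to0$ completes the proof. ∎

## C. Proof of Theorem 5.2

Let $Q_0=\min_vQ(v)>0$. Apply Proposition 4.2 with $K=1$ and $\rho=4C_0/Q_0$. Choose $\bar r\le1$ and $\bar\beta$ so that $C_\rho(\bar r+\bar\beta^{1/2})\le Q_0/4$. For $|\theta|\le\bar r$,

$$\mathbb E\Delta W^+\le\alpha\big[C\nu-Q_0r^2/2-\rho|\psi|^2\big].$$

Let $X=e^{2W^+}$, which is within constant factors of $|\theta|^2$. Use property 2 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. For small $\bar\beta$ and $|\theta|\le\bar r$, this gives

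$$\mathbb EX'\le\xi X-c\alpha X^2,\qquad\xi=1+C\alpha\nu.\tag{17}$$

The chosen learning rates satisfy $T\alpha\nu\le1$, so $\xi^{T+1}\le C$.

Let $\tau$ be the first time at which $|\theta_t|>\bar r$. By (17), $\xi^{-(t\wedge\tau)}X_{t\wedge\tau}$ is a nonnegative supermartingale. Hence

$$\Pr(\tau\le T)\le C|\theta_0|^2.$$

Put $x_t=\mathbb E[X_t\mathbf 1_{\tau>t}]$. By (17) and Jensen's inequality,

$$x_{t+1}\le\xi x_t-c\alpha x_t^2\le\frac{\xi x_t}{1+c\alpha x_t/\xi}.$$

If $x_T>0$, then all earlier $x_t$ are positive, and $1/x_{t+1}\ge1/(\xi x_t)+c\alpha/\xi^2$. In all cases,

$$x_T\le\frac C{|\theta_0|^{-2}+\alpha T}.$$

Since $\alpha T=\min\{\bar\beta T,\sqrt{NT}\}\ge\bar\beta\,\varepsilon_{N,T}^{-2}$, Markov's inequality on the event $\{\tau>T\}$ finishes the proof. ∎

## D. Proof of Proposition 5.3 and details of the example

For the bilinear class,

$$\Phi(x,y)=\tfrac12\big(\phi(x)\phi(y)^\top+\phi(y)\phi(x)^\top\big).$$

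With $\Sigma=\mathbb E_p\phi\phi^\top\succ0$, we have $\langle\Psi,F\Psi\rangle=\frac14\operatorname{tr}(\Psi\Sigma\Psi\Sigma)$, so $F\succ0$. Direct integration gives

$$H_\Psi=2\Gamma^\top\Psi\Gamma,\qquad b(v)=2(\Gamma v)(\Gamma v)^\top.$$

Thus $Q>0$. At $\Psi=tI$, the Hessian of $L$ at $\theta=0$ is $2\gamma_1t\,\Gamma^\top\Gamma+O(t^2)$. It is positive definite for small $t>0$, so that discriminator is sufficient.

Next,

$$|\Phi(x,y)|^2=\tfrac12\big(|\phi(x)|^2|\phi(y)|^2+\langle\phi(x),\phi(y)\rangle^2\big).$$

Writing $\dot\Sigma_v=\int\phi\phi^\top\dot q_v$, we obtain

$$J(v)=\tfrac12\big((\operatorname{tr}\dot\Sigma_v)^2+\|\dot\Sigma_v\|_{\mathrm F}^2\big).$$

Choose $z$ with $\langle z,\phi\rangle\equiv1$. Then $\dot\Sigma_vz=\Gamma v\ne0$, so $J(v)>0$.

Finally, $V(v)=0$ only if $v$ is an eigenvector of every $H_\Psi$. Since $\Gamma$ is injective, $H_\Psi$ ranges over all symmetric $n\times n$ matrices. These have no common eigenvector when $n\ge2$. ∎

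**The example.** In Section 7, $p$ is uniform and $\dot q_v(x)=p(x)\langle v,x\rangle$. Hence $\Sigma=I$, $F=I/4$, and $H_\Psi$ is twice the lower right $n\times n$ block of $\Psi$.

Complete $v$ to an orthonormal basis $v,v_2,\dots,v_n$. In the associated basis of symmetric matrices, only the blocks $(vv_i^\top+v_iv^\top)/\sqrt2$ contribute to $V$. Each contributes $8$, so $V=8(n-1)$. Also,

$$\dot\Sigma_v=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix},$$

so $J=1$. Substituting into Definition 4.1 gives the stated value of $\Lambda$.

## E. Proof of Theorem 5.4

The case $\theta_0=0$ is trivial. Otherwise, apply Proposition 4.2 with $\rho=\lambda/(2C_0)$. Since $Q\ge0$, there is $c_1\in(0,1]$ such that $|\theta|^2\le c_1\nu$ implies

$$\mathbb E\Delta W^+\le-\alpha\big(\lambda\nu/4+\rho|\psi|^2\big),\qquad\mathbb E(\Delta W^+)^2\le C\alpha(\nu+|\psi|^2).$$

For a sufficiently small constant $a>0$, the inequality $e^z\le1+z+z^2$ then gives

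$$\mathbb Ee^{a\Delta W^+}\le e^{-a\lambda\alpha\nu/8}.$$

Let $\tau$ be the first time at which $|\theta_t|>\sqrt{c_1\nu}\,e^{-\lambda\alpha\nu t/8}$. The process $\exp(aW_t^++a\lambda\alpha\nu t/8)$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $C|\theta_0|^a$, and its value at a finite $\tau$ is at least $c\nu^{a/2}$. The maximal inequality gives

$$\Pr(\tau<\infty)\le C\big(|\theta_0|/\sqrt\nu\big)^a.\qquad∎$$

## F. Proof of Theorem 6.2

**Random labels.** Let $\mathbb P_0$ be the law under which all points are drawn independently from $\mu$ and all labels are independent fair signs. Under this law, define $\delta_t$ by (5), whether or not the distributions stay in the simplex.

Flip all labels and transform the seed as in Definition 6.1. This preserves $\mathbb P_0$ and produces a second trajectory,

$$\bar\delta_0=\delta_0,\qquad\bar\delta_{t+1}=\exp(\Pi A_t\Pi)\,\bar\delta_t.$$

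The matrices $\exp(\pm\Pi A_t\Pi)$ are symmetric and mutually inverse, so

$$\langle\delta_T,\bar\delta_T\rangle=|\delta_0|^2.$$

By Cauchy–Schwarz, the events $|\delta_T|<|\delta_0|$ and $|\bar\delta_T|<|\delta_0|$ are disjoint. They have equal probability. Hence

$$\mathbb P_0\big(|\delta_T|<|\delta_0|\big)\le\tfrac12.\tag{18}$$

**Information in one pair.** In the two-sided game, the pair $(x,y)$ with label $l\in\{-1,1\}$ has probability

$$\tfrac12\mu(x)\mu(y)\Big(1+l\,\frac{\delta_t(x)\delta_t(y)}{\mu(x)\mu(y)}\Big).$$

Its $\chi^2$-divergence from the law under $\mathbb P_0$ is $\chi_t^4$, which bounds its KL divergence.

In the one-sided game, revealing the two signs can only increase the KL divergence. Each point with its sign contributes $\frac12\operatorname{KL}(\mu+\delta_t\,\|\,\mu)\le\frac12\chi_t^2$. Thus, in both games, round $t$ has conditional KL divergence at most $N\chi_t^k$.

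**Change of measure.** Define a law $\widetilde{\mathbb P}$ as follows. Round $t$ uses true data if the run has not failed and $\sum_{i\le t}\chi_i^k\le s$. Otherwise it uses the data law of $\mathbb P_0$. This choice is determined before the data of round $t$ are drawn. The chain rule therefore gives

$$\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_0)\le Ns.$$

On the event in the theorem, no round before $T$ has been replaced. That event thus has the same probability under the true law and under $\widetilde{\mathbb P}$. By Pinsker's inequality and (18), this probability is at most $\frac12+\sqrt{Ns/2}$. ∎
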